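\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\Delta}
\newcommand{\G}{\Gamma}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rul}{\leftarrow}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\defin}[1]{\left\{\begin{array}{l}#1\end{array}\right\}}

\title{The Expressive Power of Definitions\\ over a Well-Founded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
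Monotone induction and induction over a well-founded order are two of the principles formalised in the ID-logic of Denecker and Ternovska. There, a definition is over a well-founded order if it has a strict reduction relation. We determine what such definitions can define when auxiliary predicates are allowed.

Our main result is that, on an arbitrary class of structures, they define exactly the queries that are definable, along with their complements, by positive induction. The structures need carry no order and no coding. On finite structures, these definitions therefore capture FO(LFP). The proof builds a definition that constructs its own induction order. We also prove two lower bounds on finite graphs. Transitive closure is definable over a well-founded order with ternary defined predicates, but not with predicates of arity at most two. With any arity, it is not so definable if the order must be generated by a first-order definable reduction.
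\end{abstract}

\section{Introduction}

This paper belongs to the study of the different forms of inductive definition and of the relations between them. The expressive power of positive induction is well understood, on infinite structures \cite{Mos} as well as on finite ones \cite{EF}. Induction over a well-founded order is just as common in mathematics, but Denecker and Ternovska \cite[Section 2.2]{DT} remarked that logicians had not studied it in its own right. They formalised it within ID-logic. A definition is over a well-founded order if its atoms can be ordered in a well-founded way so that the body of each atom depends only on smaller atoms. Dependence is a semantic notion here, expressed by a \emph{reduction relation}. The order is not written down, and it may vary with the structure.

We ask which relations can be defined in this way. A test case is the standard example of monotone induction, the transitive closure of a graph $E$:
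\[
\defin{\forall x\forall y\ (T(x,y)\rul E(x,y)),\\
\forall x\forall y\ (T(x,y)\rul \exists z\,(T(x,z)\land T(z,y)))}.
\]
This definition is not over a well-founded order, since $T[a,b]$ depends on itself whenever $(a,b)$ is not an edge. One would like to recurse on distance instead. But a bare graph supplies no numbers, and comparing distances is at least as hard as computing $T$. Nevertheless, the recursion can be carried out. Our contributions are as follows.

\begin{itemize}
\item On any class of structures, a query is definable over a well-founded order, with auxiliary predicates, iff both it and its complement are definable by positive definitions (Theorem \ref{thm:main}). On finite structures, these are exactly the FO(LFP) queries.

\item On finite graphs, the least arity of defined predicates with which transitive closure can be defined over a well-founded order is three (Theorem \ref{thm:arity}). In particular, auxiliary predicates are necessary.

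\item On finite graphs, transitive closure cannot be defined using a first-order definable acyclic reduction, nor by a finite sequence of such definitions (Theorem \ref{thm:fo}). So the freedom to leave the order implicit adds expressive power.

\item Later work uses a more liberal, two-valued notion of dependence. It yields the same queries on finite relational structures, but more relations on some infinite structures (Section \ref{sec:two}).
\end{itemize}

The first of these is the main result. On a single structure it describes the hyperelementary relations of \cite{Mos}, whose definition involves two separate inductions, by a single principle of definition. It does so without the coding assumptions on which much of the theory of these relations rests.

Section \ref{sec:earlier} discusses earlier work and previews the construction, and Section \ref{sec:prelim} fixes notation. Section \ref{sec:self} builds a definition that constructs its own order. Section \ref{sec:main} derives the main theorem. Section \ref{sec:tc} treats transitive closure, and Section \ref{sec:two} the two-valued notion.

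\section{Induction Orders in Earlier Work}\label{sec:earlier}

\subsection{Syntactic Dependence}

In logic programming, dependence is usually read off the ground rules. This leads to the acyclic programs \cite{AB} and to the locally stratified programs. Blair, Marek and Schlipf \cite{BMS} proved that, over infinite Herbrand universes, locally stratified programs define exactly the hyperarithmetical sets. This is the closest precedent for our main theorem on infinite structures. It concerns a setting in which ordinal notations can be coded. Theorem \ref{thm:fo} shows that syntactic acyclicity cannot give our characterisation on arbitrary classes of structures.

\subsection{Total and Implicit Definitions}

On finite structures there are two close precedents. Flum, Kubierschky and Lud\"ascher \cite{FKL} showed that every well-founded Datalog program is equivalent to a total one, so that total programs express all of FO(LFP). Kolaitis \cite{Kol} showed that every FO(LFP) query is a component of the unique solution of a first-order sentence. A definition over a well-founded order is total, and its model is the unique solution of its completion \cite[Section 7.4]{DT}. For definitions with first-order bodies, Corollary \ref{cor:finite} thus gives both properties at once, and obtains them from the stronger property that no atom depends on itself, even indirectly.

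\subsection{Semantic Dependence}

Reduction relations were introduced in \cite{DT} in order to prove a modularity theorem. A two-valued variant is studied in \cite{DV,DBV}, with an emphasis on the induction process rather than on definability. Leitgeb \cite{Lei} uses a similar two-valued notion in the theory of truth. To our knowledge, the expressive power of strict reductions over general or finite structures has not been determined before.

\subsection{A Preview of the Construction}

We start from Moschovakis' stage comparison formula \cite[Section 2A]{Mos}. It compares the stages of two atoms correctly, provided that all comparisons made at earlier stages are correct. This falls short of a reduction, which must constrain a rule body on \emph{all} inputs. When an early comparison is wrong, the value of the formula may depend on late ones.

We therefore let the body check its input. If the input contains an error at a lower level, the value of the body is dictated by the errors of least level, and nothing above that level matters. To locate these errors, the body needs the order that is being defined. But the comparisons that it needs are exactly those that are still trustworthy. Errors in one direction make the body true, and errors in the other make it false, a device reminiscent of slice functions in monotone circuit complexity \cite{Ber}.

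\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Reductions}

We follow \cite{DT}. A \emph{definition} $\D$ is a finite set of rules with first-order bodies. We may assume that there is one rule $\forall\bar x\,(P(\bar x)\rul\varphi_P(\bar x))$ for each \emph{defined} predicate $P$. All other symbols are \emph{open}. The definition is \emph{positive} if no defined predicate occurs negatively in a body.

Fix a structure $O$ for the open symbols. An \emph{atom} is an expression $P[\bar d]$, where $P$ is defined and $\bar d$ is a tuple from $O$. The body of $a=P[\bar d]$ is $\varphi_a:=\varphi_P[\bar d]$. We write $\At$ for the set of atoms, and identify expansions of $O$ with subsets of $\At$.

For $I,J\subseteq\At$, let $\psi^{I,J}$ be the truth value of $\psi$ when positive occurrences of defined predicates are evaluated in $I$ and negative ones in $J$. Thus $(\neg\psi)^{I,J}=\neg(\psi^{J,I})$. No inclusion between $I$ and $J$ is assumed. For positive $\psi$ we write $\psi^I$. Put
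\[
\T_\D(I,J):=\{a\mid\varphi_a^{I,J}\text{ is true}\},\qquad \G_\D(I):=\T_\D(I,I).
\]
The model of a positive definition is the least fixpoint of $\G_\D$.

\begin{definition}[reduction {\cite[Sections 5 and 7.4]{DT}}]
A relation $\prec$ on $\At$ is a \emph{reduction} of $\D$ in $O$ if, for each atom $a$, the value $\varphi_a^{I,J}$ is determined by the restrictions of $I$ and $J$ to $\{b\mid b\prec a\}$. It is \emph{strict} if it is a strict well-founded partial order. If a strict reduction exists, $\D$ is a \emph{definition over a well-founded order} in $O$.
\end{definition}

We have omitted the atoms of open predicates, because $O$ fixes their values. A map $\lambda$ from $\At$ to the ordinals is a \emph{level mapping} if the relation $\lambda(b)<\lambda(a)$ is a reduction. By taking ranks, one sees that a strict reduction exists iff a level mapping does. We need the following fact from \cite[Section 7.4]{DT}, established in the proof of the completion theorem.

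\begin{proposition}\label{prop:unique}
If $\D$ has a level mapping in $O$, then it is total in $O$. If $M$ is its model, then $(M,M)$ is the only pair $(I,J)$ with $\T_\D(I,J)=I$ and $\T_\D(J,I)=J$. In particular, $M$ is the only fixpoint of $\G_\D$.
\end{proposition}

\subsection{Queries}

Let $\K$ be a class of structures of a finite vocabulary. A \emph{query} $\Q$ on $\K$ assigns to each $O\in\K$ a relation $\Q(O)$ of a fixed arity. A definition \emph{defines} $\Q$ if one of its defined predicates has the value $\Q(O)$ in its model, for every $O\in\K$. Its other defined predicates are \emph{auxiliary}.

\begin{definition}[inductive, WF-definable]
A query is \emph{inductive} on $\K$ if some positive definition defines it. It is \emph{WF-definable} on $\K$ if it is defined by some definition that is over a well-founded order in every $O\in\K$.
\end{definition}

\subsection{Variables for Atoms}

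The set of atoms of a definition is a finite disjoint union $X$ of powers of the domain. We let variables range over such sets. Then $\exists x\,\chi(x)$ abbreviates $\bigvee_P\exists\bar x\,\chi(P[\bar x])$. A binary predicate $R$ on $X$ abbreviates a finite family of ordinary predicates, one for each pair of summands, and a rule for $R$ abbreviates a finite family of rules.

\section{A Definition That Constructs Its Own Order}\label{sec:self}

\subsection{Checking for the First Error}

Fix $O$, a set $X$ as above, and a map $x\mapsto|x|$ from $X$ to the ordinals. Let $R$ be a binary predicate on $X$. We identify its atoms with pairs $p=(p_1,p_2)$, and put
\[
M:=\{(x,y)\mid |x|<|y|\},\qquad \lambda(p):=\min(|p_1|,|p_2|).
\]
We call $\lambda(p)$ the \emph{level} of $p$. A pair $(I,J)$ of subsets of $X^2$ is \emph{exact below} $\kappa$ if both $I$ and $J$ agree with $M$ on all pairs of level less than $\kappa$.

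\begin{definition}[reliable formula]
Let $\sigma(x,y)$ be a first-order formula in $R$ and the open symbols. It is \emph{reliable at} $p$ if, for every $(I,J)$ that is exact below $\lambda(p)$, the value $\sigma[p]^{I,J}$ is true iff $p\in M$.
\end{definition}

Exactness is symmetric in $I$ and $J$. So the value is then correct under $(J,I)$ as well, and the polarity of an occurrence of $\sigma[p]$ does not matter.

Given $\sigma$, we define the following formulas, where $p$ and $q$ are pairs of variables:
\begin{align*}
q\lhd p&:=\bigvee_{i=1,2}\ \bigwedge_{j=1,2}\sigma(q_i,p_j),\\
\Err(q)&:=(R(q)\land\neg\sigma(q))\lor(\neg R(q)\land\sigma(q)),\\
\Ok(p)&:=\neg\exists q\,(q\lhd p\land\Err(q)).
\end{align*}
Let $\D_\sigma$ be the definition
\[
\defin{\forall p\ (R(p)\rul \Ok(p)\land\sigma(p)),\\
\forall p\ (R(p)\rul\exists q\,(q\lhd p\land\Err(q)\land\Ok(q)))}.
\]
It depends only on $\sigma$, and not on $O$ or on the map $|\cdot|$.

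\begin{theorem}[first error]\label{thm:error}
If $\sigma$ is reliable at every pair, then $\lambda$ is a level mapping of $\D_\sigma$ in $O$, and the model of $\D_\sigma$ is $M$.
\end{theorem}

\begin{proof}
Let $\theta(p)$ be the disjunction of the two bodies, and fix arbitrary $I,J\subseteq X^2$. Call a pair $q$
\[
\text{an \emph{excess} if }q\in(I\setminus M)\cup(M\setminus J),\qquad
\text{a \emph{defect} if }q\in(J\setminus M)\cup(M\setminus I).
\]
A pair may be both. Let $\kappa$ be the least level of an excess or a defect. If there is none, let $\kappa$ exceed all levels. Then $(I,J)$ is exact below $\kappa$. We make three observations.

\smallskip
(1) \emph{If $\lambda(q)\le\kappa$, then $\Err[q]^{I,J}$ holds iff $q$ is an excess, and $\Err[q]^{J,I}$ holds iff $q$ is a defect.} Indeed, $\sigma[q]$ has its correct value in both polarities.

\smallskip
(2) \emph{If $\min(\lambda(q),\lambda(p))\le\kappa$, then $q\lhd p$ holds iff $\lambda(q)<\lambda(p)$, under both $(I,J)$ and $(J,I)$.} Suppose that $\lambda(q)<\lambda(p)$, and choose $i$ with $|q_i|=\lambda(q)$. Both pairs $(q_i,p_j)$ lie in $M$ and have level $\lambda(q)\le\kappa$, so the $i$th disjunct is true. Suppose instead that $\lambda(p)\le\lambda(q)$, and choose $j$ with $|p_j|=\lambda(p)$. Both pairs $(q_i,p_j)$ lie outside $M$ and have level $\lambda(p)\le\kappa$, so both disjuncts are false.

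\smallskip
(3) \emph{If $\lambda(p)\le\kappa$, then $\Ok[p]^{I,J}$ is true. If $\lambda(p)>\kappa$ and some defect has level $\kappa$, it is false.} The value is true iff no $q$ satisfies $q\lhd p\land\Err(q)$ under $(J,I)$. In the first case such a $q$ would, by (2) and (1), be a defect of level less than $\kappa$. In the second case the given defect is such a $q$.

\smallskip
We can now compute $\theta[p]^{I,J}$.

\emph{Case A: $\lambda(p)\le\kappa$.} By (3), the first body holds iff $p\in M$. By (2) and (1), a witness for the second body would be an excess of level less than $\kappa$. So $\theta[p]$ holds iff $p\in M$.

\emph{Case B: $\kappa<\lambda(p)$, and some excess $q$ has level $\kappa$.} By (2), (1) and (3), this $q$ is a witness for the second body. So $\theta[p]$ is true.

\emph{Case C: $\kappa<\lambda(p)$, and no excess has level $\kappa$.} Then some defect has level $\kappa$. By (3), $\Ok$ fails at every pair of level above $\kappa$, including $p$. By (1), $\Err$ fails under $(I,J)$ at every pair of level at most $\kappa$. So both bodies are false.

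The restrictions of $I$ and $J$ to the pairs of level less than $\lambda(p)$ determine which case applies. Hence they determine $\theta[p]^{I,J}$, and $\lambda$ is a level mapping. For $I=J=M$, Case A always applies. So $M$ is a fixpoint, and it is the model by Proposition \ref{prop:unique}.
\end{proof}

The second rule of $\D_\sigma$ never applies in the model. Its role is to make the value of $\theta$ independent of everything above the first error.

\subsection{Stage Comparison}

Let $\D$ be a positive definition, let $X$ be its set of atoms, and let $\G=\G_\D$. Its stages are $S^\alpha:=\G(S^{<\alpha})$, where $S^{<\alpha}:=\bigcup_{\beta<\alpha}S^\beta$. An atom $x$ is \emph{derived} if it lies in some $S^\alpha$, and then $|x|$ is the least such $\alpha$. To all other atoms we give one common value, larger than the value of every derived atom.

Let $\gamma(x,S)$ be the formula, positive in $S$, that expresses $x\in\G(S)$ by means of the rule bodies. Put
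\[
\sigma_\D(x,y):=\neg\gamma\bigl(y,\{u\mid\neg\gamma(x,\{v\mid R(v,u)\})\}\bigr),
\]
where the set terms denote substitution of formulas for $S$. The next lemma is the argument of the Stage Comparison theorem \cite[Section 2A]{Mos}, with attention to the levels that it uses.

\begin{lemma}\label{lem:stage}
The formula $\sigma_\D$ is reliable at every pair that has a derived component.
\end{lemma}

\begin{proof}
Let $(x,y)$ be such a pair, let $\kappa$ be its level, and let $(I,J)$ be exact below $\kappa$. Since $R$ occurs only positively, $J$ plays no role. Put $I_u:=\{v\mid(v,u)\in I\}$ and $U:=\{u\mid x\notin\G(I_u)\}$. The formula holds iff $y\notin\G(U)$.

If $|u|<\kappa$, then all pairs $(v,u)$ have level less than $\kappa$. So $I_u=S^{<|u|}$, and $x\notin\G(I_u)$ because $|x|\ge\kappa$. Hence $U\supseteq S^{<\kappa}$.

If $|y|\le|x|$, then $y\in\G(S^{<\kappa})\subseteq\G(U)$, and the formula is false.

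If $|x|<|y|$, then $x\in\G(S^{<\kappa})$. For $|u|\ge\kappa$, exactness gives $I_u\supseteq S^{<\kappa}$, so $u\notin U$. Hence $U=S^{<\kappa}$. Since $|y|>\kappa$, the formula is true.
\end{proof}

\section{The Characterisation}\label{sec:main}

\begin{theorem}[characterisation]\label{thm:main}
For every class $\K$ of structures and every query $\Q$ on $\K$, the following are equivalent:
\begin{itemize}
\item[(a)] $\Q$ is WF-definable on $\K$;
\item[(b)] $\Q$ and its complement are both inductive on $\K$.
\end{itemize}
The translations between definitions are effective and do not depend on $\K$.
\end{theorem}

One direction follows from the familiar device of giving each predicate a companion for its complement.

\begin{lemma}\label{lem:dual}
From a definition $\D$ one can construct a positive definition $\D^\pm$, having two predicates $P^+,P^-$ of the same arity for each defined predicate $P$, with the following property. If $\D$ has a level mapping in $O$, then so does $\D^\pm$, and its model interprets $P^+$ and $P^-$ as the value of $P$ in the model of $\D$ and the complement of that value.
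\end{lemma}

\begin{proof}
Translate a formula by replacing each positive occurrence $Y(\bar t)$ of a defined predicate by $Y^+(\bar t)$, and each negative one by $\neg Y^-(\bar t)$. The bodies of $P^+$ and $P^-$ are the translations of $\varphi_P$ and $\neg\varphi_P$.

A set $N$ of new atoms corresponds to the pair $I=\{a\mid a^+\in N\}$, $J=\{a\mid a^-\notin N\}$. In $N$, the bodies of $a^+$ and $a^-$ have the values $\varphi_a^{I,J}$ and $\neg(\varphi_a^{J,I})$. So giving $a^+$ and $a^-$ the level of $a$ yields a level mapping. Moreover, $N$ is a fixpoint iff $\T_\D(I,J)=I$ and $\T_\D(J,I)=J$. Now apply Proposition \ref{prop:unique}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:dual}, (a) implies (b).

Assume (b). After renaming, we can unite the two given definitions into one positive definition $\D_0$, in which a predicate $Q$ defines $\Q$ and a predicate $Q'$ defines its complement. Obtain $\D_1$ by adding the disjunct
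\[
\forall\bar z\,(Q(\bar z)\lor Q'(\bar z))
\]
to every body. Then $\D_1$ is positive.

Let $O\in\K$. The least fixpoint of $\D_0$ satisfies the displayed sentence. So there is a least $\alpha$ such that the set $S^{<\alpha}$ of $\D_0$ satisfies it. The stages of $\D_1$ coincide with those of $\D_0$ below $\alpha$, and stage $\alpha$ of $\D_1$ contains every atom. Let $|\cdot|$ refer to $\D_1$, and let $\sigma=\sigma_{\D_1}$. Since every atom is derived, $\sigma$ is reliable at every pair by Lemma \ref{lem:stage}. By Theorem \ref{thm:error}, $\D_\sigma$ has a level mapping in $O$ and defines the relation $|x|<|y|$.

For each tuple $\bar d$, exactly one of $Q[\bar d]$ and $Q'[\bar d]$ is derived by $\D_0$. In $\D_1$, that atom has stage less than $\alpha$, and the other has stage $\alpha$. Hence $\bar d\in\Q(O)$ iff $|Q[\bar d]|<|Q'[\bar d]|$. It remains to add to $\D_\sigma$ the rule
\[
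\forall\bar x\ \bigl(A(\bar x)\rul R(Q[\bar x],Q'[\bar x])\bigr)
\]
for a new predicate $A$, whose atoms are placed above all the others.
\end{proof}

By Lemma \ref{lem:dual}, the definition in (a) can also be taken to be positive. If $\K$ consists of one infinite structure and finitely many parameters may be added as constants, then (b) is the definition of the hyperelementary relations in \cite{Mos}. On $(\mathbb N,+,\cdot)$, these are the hyperarithmetical relations.

\begin{corollary}[finite structures]\label{cor:finite}
On any class of finite structures, the WF-definable queries are exactly the FO(LFP) queries. In particular, on such a class, every query defined by a definition that is total on the class is WF-definable.
\end{corollary}

\begin{proof}
On finite structures, ordered or not, the FO(LFP) queries are exactly the inductive ones, and so the latter are closed under complement \cite{Imm,EF}. This gives the first statement. The model of a total definition is the least fixpoint of the square of the stable operator, which is itself given by a least fixpoint \cite[Section 4.2]{DT}. So it is definable in FO(LFP).
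\end{proof}

The theorem also measures the reach of the Modularity theorem of \cite[Section 6]{DT}. A partition of a definition into modules with disjoint sets of defined predicates is a \emph{reduction partition} if there is a reduction that is a well-founded preorder and in which equivalent atoms belong to the same module. If the modules are total, as non-recursive ones are, the definition is then equivalent to their conjunction.

\begin{corollary}[non-recursive modules]
A query satisfies the conditions of Theorem \ref{thm:main} iff it is defined by a definition with a partition into non-recursive modules that is a reduction partition in every $O\in\K$. Two modules suffice.
\end{corollary}

\begin{proof}
The body of an atom in a non-recursive module mentions only atoms of other modules. So the strict part of the preorder is a strict reduction.

Conversely, let $\D$ have a level mapping $\lambda$. Introduce a copy $P^c$ of each defined predicate. The first module is $\D$ with the copies substituted in all bodies. The second consists of the rules $\forall\bar x\,(P^c(\bar x)\rul P(\bar x))$. Give $a$ the level $2\cdot\lambda(a)$ and its copy the level $2\cdot\lambda(a)+1$. This is a level mapping, and the reflexive closure of its order witnesses a reduction partition. The unique fixpoint consists of two copies of the model of $\D$.
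\end{proof}

\section{Transitive Closure}\label{sec:tc}

The construction above raises arities, and its order is known only once the induction has been performed. We show that both features are already necessary for transitive closure.

Let $G_n$ be the disjoint union of $n$ directed cycles of length $n$, and let $G_\infty$ be the disjoint union of countably infinitely many copies of $\mathbb Z$ with the successor relation. In these graphs, $s(u)$ denotes the successor of $u$. Distances ignore the direction of edges, and are infinite between components.

The theory of a bijection without finite cycles is complete and eliminates quantifiers. By compactness we get the following standard fact.

\begin{proposition}\label{prop:qe}
Every first-order formula $\chi(\bar x)$ over $E$ is equivalent, in $G_\infty$ and in all sufficiently large $G_n$, to one fixed Boolean combination of truth constants and equations $x_j=s^d(x_i)$, where $i\ne j$ and $d\in\mathbb Z$.
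\end{proposition}

In particular, for each formula $\chi(x,y)$ there is a $t$ such that, for large $n$, the formula has one and the same value on all pairs at distance greater than $t$, finite or infinite. So no such formula defines transitive closure in all large $G_n$.

\subsection{The Number of Arguments}

\begin{theorem}[arity]\label{thm:arity}
(a) On the class of finite directed graphs, transitive closure is WF-definable with defined predicates of arity at most three.

(b) It is not WF-definable with defined predicates of arity at most two, even on the class of the graphs $G_n$.
\end{theorem}

For (a) we detect the last stage of an induction, as in Immerman's complementation argument \cite{Imm}.

\begin{proof}[Proof of Theorem \ref{thm:arity}(a)]
Fix a vertex $z$, and consider the positive definition
\[
\defin{\forall x\ (S(x)\rul E(z,x)\lor\exists y\,(S(y)\land E(y,x)))}.
\]
Identify its atoms with vertices. The derived vertices are those reachable from $z$ by a non-empty path. Let $\sigma$ be the formula of Lemma \ref{lem:stage}, and put
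\[
\Out(x):=\neg\exists u\,E(z,u)\ \lor\ \exists w\,\bigl(\sigma(w,x)\land\forall u\forall v\,(E(u,v)\land\sigma(w,v)\supset\sigma(w,u))\bigr).
\]
When all instances $\sigma(w,\cdot)$ have their correct values, the last conjunct says that $\{u\mid|u|\le|w|\}$ is closed under edges.

We claim that if $(I,J)$ is exact below $|x|$, then $\Out[x]$ holds iff $x$ is not derived. Suppose that $x$ is derived. The first disjunct fails, and every $\sigma[w,x]$ is correct by Lemma \ref{lem:stage}. So a witness $w$ has $|w|<|x|$, and all $\sigma(w,\cdot)$ are correct. But $\{u\mid|u|\le|w|\}$ contains the successors of $z$ and omits $x$, so it is not closed under edges. Suppose next that $x$ is not derived. Then $\sigma$ is correct at every pair with a derived component. If no vertex is derived, the first disjunct holds. Otherwise a derived vertex of maximal stage is a witness. This proves the claim.

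It follows that $\sigma'(x,y):=\sigma(x,y)\land\neg\Out(x)$ is reliable at every pair. If $y$ is derived and $|y|\le|x|$, then $\sigma$ is false. If $|x|<|y|$, then $\sigma$ is true and $\Out[x]$ is false. If neither vertex is derived, then $\Out[x]$ is true. In the last two cases the claim applies because the pair has level $|x|$.

Apply Theorem \ref{thm:error} to $\sigma'$, and make $z$ a third argument of $R$. The body of $R[z,x,y]$ mentions only atoms with the same $z$, so the level mappings for the different $z$ combine into one. Finally, add the rule $\forall z\forall x\,(T(z,x)\rul\neg\Out(x))$ at a new top level. By the claim, $T$ is the transitive closure.
\end{proof}

For (b), assume that all defined predicates have arity at most two. The \emph{width} of a binary atom in $G_n$ is the distance between its arguments. Other atoms have width $0$. A \emph{cross} pair or atom is one whose two arguments lie on different cycles. A set of atoms is \emph{invariant} if it is preserved by all automorphisms of $G_n$. We use the Ehrenfeucht--Fra\"{\i}ss\'e game for positive formulas, as in \cite{Sto}.

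\begin{lemma}\label{lem:game}
Let $\psi(x,y)$ have quantifier rank $k$ and be positive in the defined predicates. Let $n\ge k+2$, and let $b$ be a cross pair of $G_n$. Suppose that $I$ and $I'$ are invariant and agree on all atoms of width at most $2^{k+1}$, that $I$ contains no cross atom, and that $I'$ contains every cross atom. Then $\psi[b]^I$ implies $\psi[b]^{I'}$.
\end{lemma}

\begin{proof}
Consider the $k$-round game between $(G_n,I)$ on the left and $(G_n,I')$ on the right, with $b$ pebbled on both sides. By the usual induction on formulas in negation normal form, it suffices that Duplicator can end with a partial isomorphism of graphs that sends atoms in $I$ to atoms in $I'$.

Duplicator divides the pairs of corresponding pebbles into clusters. With $i$ rounds left, she maintains three conditions.
\begin{itemize}
\item[(i)] Each cluster has a first pair $(u,u')$, and all its pairs have the form $(s^d(u),s^d(u'))$ with $|d|\le2^k-2^i$.
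\item[(ii)] Distinct clusters are at distance greater than $2^i$ on both sides.
\item[(iii)] Any two distinct clusters lie on different cycles on at least one side.
\end{itemize}
Initially there are two clusters, one for each entry of $b$. If Spoiler picks $s^e(v)$, where $v$ is pebbled on that side and $|e|\le2^{i-1}$, Duplicator applies $s^e$ to the partner of $v$, and the new pair joins the cluster of $v$. Otherwise she picks a vertex on an unpebbled cycle of the other side, and starts a new cluster. Both replies preserve (i)--(iii).

At the end, (ii) excludes equalities and edges between clusters. By (i), an automorphism maps the left side of each cluster to its right side, and atoms within a cluster have width at most $2^{k+1}$. So these atoms, like the nullary ones, have the same value on both sides. By (iii), an atom joining two clusters is either a cross atom on the left, and so is not in $I$, or a cross atom on the right, and so is in $I'$.
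\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arity}(b)]
Suppose that $\D$ is such a definition. By Lemma \ref{lem:dual}, we may assume that it is positive. Its model $M_n$ in $G_n$ is invariant.

Say that $a'$ is \emph{essential} for $a$ if changing the input at $a'$ alone can change the value of $\varphi_a$. As there are finitely many atoms, this relation is a reduction. It is invariant and is contained in every reduction, so it is acyclic. Its rank function $\lambda_n$ is therefore an invariant level mapping.

The cross atoms of one binary predicate form a single orbit. So they share a level and a truth value. By the pigeonhole principle, we can restrict $n$ to an infinite set and list the binary predicates as $P_1,\dots,P_m$, in such a way that these levels are non-decreasing along the list for each $n$, and these truth values $c_1,\dots,c_m$ do not depend on $n$. We prove the following by induction on $j$:
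\begin{quote}
There is a $t$ such that, for all large $n$ in our set, every $P_j$-atom of width greater than $t$ has the value $c_j$ in $M_n$.
\end{quote}
This is impossible for the predicate that defines transitive closure, so the theorem follows.

Assume the statement for all $i<j$, with a common $t$. Obtain $\psi(x,y)$ from $\varphi_{P_j}$ by replacing each $P_i(u,v)$ with $i<j$ by
\[
(\mathrm{dist}(u,v)\le t\land P_i(u,v))\lor(\mathrm{dist}(u,v)>t\land c_i).
\]
Then $\psi$ is first-order and positive, and for large $n$ it defines $P_j$ when evaluated in $M_n$. Let $b$ be a cross pair, and let $C$ be the set of all cross atoms. The value $\psi[b]^I$ does not depend on $I\cap C$. Indeed, the cross atoms of $P_i$ have been replaced by constants if $i<j$, and they have level at least $\lambda_n(P_j[b])$ if $i\ge j$.

Let $k$ be the quantifier rank of $\psi$, and let $r=2^{k+1}$. Let $L$ consist of the atoms in $M_n$ of width at most $r$, and let $U$ consist of $L$ and all atoms of width greater than $r$. Then $L\subseteq M_n\subseteq U$. With false below true, Lemma \ref{lem:game} and monotonicity give
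\[
\psi[b]^U=\psi[b]^{U\setminus C}\le\psi[b]^{L\cup C}=\psi[b]^L\le\psi[b]^{M_n}\le\psi[b]^U.
\]
So all these values equal $c_j$.

Since $L$ and $U$ are invariant, each predicate is defined in them by a Boolean combination of truth constants and equations $v=s^d(u)$ with $|d|\le r$. Up to equivalence there are finitely many such combinations, independently of $n$. Substitute each possible choice in $\psi$, and apply Proposition \ref{prop:qe}. We obtain a $t'$ such that, for large $n$ and every pair $b'$ at distance greater than $t'$,
\[
\psi[b']^L=\psi[b]^L=c_j=\psi[b]^U=\psi[b']^U.
\]
By monotonicity, $\psi[b']^{M_n}=c_j$. This completes the induction.
\end{proof}

\subsection{Orders Given in Advance}

Call $\D$ \emph{first-order acyclic} on a class if fixed first-order formulas over the open vocabulary define, in each structure of the class, a reduction without infinite descending chains. We do not require this reduction to be transitive. Its transitive closure is a strict reduction, which need not be first-order definable. For example, a logic program is first-order acyclic on a class of finite databases if its ground dependency graph is always acyclic, once the rule instances with a false database literal have been deleted.

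\begin{theorem}[first-order reductions]\label{thm:fo}
Let $\D_1,\dots,\D_m$ be definitions, where the open vocabulary of each consists of $E$ and the predicates defined earlier. Suppose that each $\D_i$ is first-order acyclic on the graphs $G_n$, expanded by the relations defined earlier. Then each defined relation is given by one first-order formula over $E$ in all sufficiently large $G_n$. In particular, none of these definitions defines transitive closure on finite graphs.
\end{theorem}

\begin{proof}
We treat a single definition $\D$ over $E$, assuming only that a first-order formula $\delta(a,a')$, read as $a'\prec a$, defines an acyclic reduction in all large $G_n$. The general case follows by substituting the resulting formulas, one definition at a time.

It suffices to find an $h$ such that $G_\infty$ has no $\delta$-path with $h$ edges. By Proposition \ref{prop:qe}, large $G_n$ then have none either. Their model is then $\G_\D^h(\emptyset)$, which is first-order definable.

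Suppose that $G_\infty$ has $\delta$-paths of all lengths. We find a cycle in a large $G_n$ by a standard recurrence argument. The \emph{type} of an atom consists of its predicate and the complete first-order type of its arguments. By quantifier elimination, a type specifies just which arguments share a component, and their offsets. So the types form a countable compact Hausdorff space. Every type of a finite tuple is realised in $G_\infty$, and tuples of the same type are related by an automorphism.

Write $t\to t'$ if $\delta(a,a')$ holds for some atoms of types $t$ and $t'$. This relation is closed, being a continuous image of a clopen set of types of pairs of atoms. Consequently, if $Y$ is closed, so is the set of types with a successor in $Y$.

Call a non-empty closed set of types \emph{serial} if each of its members has a successor in it. By compactness, the types that start $\to$-paths of every finite length form a serial set, and the intersection of a chain of serial sets is serial. So there is a minimal serial set $Z$. Being countable and compact, $Z$ has an isolated point $t_0$. Choose a path $t_0\to t_1\to\cdots$ in $Z$. The closure of $\{t_1,t_2,\dots\}$ is serial, so it equals $Z$. As $t_0$ is isolated in $Z$, we have $t_\ell=t_0$ for some $\ell\ge1$.

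Using automorphisms, lift $t_0,\dots,t_\ell$ to a $\delta$-path $a_0,\dots,a_\ell$ in $G_\infty$. Map the finitely many copies of $\mathbb Z$ that it meets onto distinct cycles of $G_n$, by reduction modulo $n$. For large $n$, Proposition \ref{prop:qe} shows that the image is a $\delta$-path. Its two ends have the same predicate, the same grouping of arguments into cycles, and the same offsets. So an automorphism $g$ of $G_n$ maps the first to the last. Since $g$ has finite order, the images of the path under the powers of $g$ join into a closed $\delta$-path. This contradicts acyclicity.
\end{proof}

\section{Two-Valued Dependence}\label{sec:two}

The dependency relations of \cite{DV,DBV} constrain a body only on inputs with $I=J$. Accordingly, call $\lambda$ a \emph{weak level mapping} if $\varphi_a^{I,I}$ is determined by the restriction of $I$ to the atoms of level less than $\lambda(a)$. By induction on levels, $\G_\D$ then has a unique fixpoint, which we take as the result of the definition. This gives a notion of \emph{weakly WF-definable} query. Every WF-definable query is weakly WF-definable.

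\begin{proposition}
On any class of finite relational structures, the weakly WF-definable queries are exactly the FO(LFP) queries.
\end{proposition}

\begin{proof}
One inclusion follows from Corollary \ref{cor:finite}. For the other, call two atoms equivalent if they have the same predicate and their arguments satisfy the same $k$-variable formulas. For a sufficiently large $k$, depending only on $\D$, the operator $\G_\D$ maps unions of classes to unions of classes.

Let the rank of a class be the least level of its members. Suppose that two unions of classes agree on all classes of rank less than that of a class $D$. Their images under $\G_\D$ agree on a member of $D$ of least level, and hence on all of $D$. So the sequence $\G_\D^i(\emptyset)$ reaches the fixpoint after at most as many steps as there are classes.

The classes carry a linear order that is uniformly definable in FO(LFP) \cite{AV}. Representing $i$ by the $i$th class, an inflationary induction defines the relation $a\in\G_\D^i(\emptyset)$, one value of $i$ at a time. On finite structures, inflationary inductions are expressible in FO(LFP) \cite{GS}.
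\end{proof}

On infinite structures, Theorem \ref{thm:main} depends on the use of pairs $(I,J)$.

\begin{proposition}
On the structure $(H(\omega_1),\in)$ of hereditarily countable sets, with finitely many constants added, some relation is weakly WF-definable but not WF-definable.
\end{proposition}

\begin{proof}
This structure is acceptable in the sense of \cite{Mos}. So there is a positive formula $\gamma(x,S)$, possibly with parameters, whose least fixpoint has a complement that is not inductive \cite[Section 5D]{Mos}. By Theorem \ref{thm:main}, this fixpoint is not WF-definable.

Let $\G$ and $|\cdot|$ be the operator and the stages of $\gamma$. For derived $y$, put $W_y:=\{(u,v)\mid|u|\le|v|\le|y|\}$. Let $\Val(y,W)$ say that $W$ is a well-founded linear preorder of its field, that $y$ is in its top class, and that for each $v$ in the field,
\[
\{u\mid W(u,v)\}=\G(\{u\mid W(u,v)\land\neg W(v,u)\}).
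\]
This condition is first-order, because every $\omega$-sequence of elements is itself an element. By induction along $W$, it holds iff $y$ is derived and $W=W_y$. Writing $F_x$ for $\{w\mid B(x,w,w)\}$, consider the universal closures of the rules
\begin{align*}
B(x,u,v)&\rul\exists y\,\bigl(\Val(y,C(y,\cdot,\cdot))\land\neg C(y,x,x)\land C(y,u,v)\bigr),\\
C(x,u,v)&\rul B(x,u,v)\lor\bigl(\gamma(u,F_x)\land\gamma(v,F_x)\land\neg B(x,v,v)\bigr),\\
Q(x)&\rul\gamma(x,F_x).
\end{align*}
On any two-valued input, a witness $y$ in the first rule is derived and satisfies $|y|<|x|$. So we obtain a weak level mapping by giving the atoms $B[x,\cdot,\cdot]$ the level $2\cdot|x|$, and the atoms $C[x,\cdot,\cdot]$ and $Q[x]$ the level $2\cdot|x|+1$. By induction on $|x|$, the fixpoint satisfies $B(x,\cdot,\cdot)=\bigcup_{|y|<|x|}W_y$, and $C(x,\cdot,\cdot)=W_x$ for derived $x$. Hence $F_x=\{u\mid|u|<|x|\}$, and $Q$ is the least fixpoint of $\gamma$.
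\end{proof}

\section{Conclusion}

Monotone induction and induction over a well-founded order are different ways of constructing a relation, but their expressive powers are tightly linked. With auxiliary predicates, and with dependence expressed by reduction relations, the second defines exactly what positive induction defines together with its complement. On finite structures, the two therefore define the same queries.

This result relies on the decision, in ID-logic, to keep the induction order out of the syntax. The order can then be a product of the induction that it governs. If it has to be generated by a first-order definable reduction, even the transitive closure of a finite graph cannot be defined.

Our general translation doubles the arities of the given positive definitions. We determined the optimal arity only for transitive closure, and leave the general case open.

\end{document}
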